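# THE WORST-CASE RATE OF NOISE-FREE STOCHASTIC APPROXIMATION WITH RESETTING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fixed gain stochastic approximation with resetting, driven by a quasi-linear random field that vanishes at the root. Gerencsér and Vágó obtained almost sure geometric convergence, at an unspecified rate, for bounded $L$-mixing fields and a reset point sufficiently close to the root. We require only that the mean ODE be stable on the truncation domain and that its trajectories from the reset point avoid the boundary. Let $-\alpha<0$ be the spectral abscissa of the mean Jacobian, and let $m$ be the size of its largest dominant Jordan block. For every $\beta<\alpha$ and all small gains $\lambda$, the error is almost surely $O(e^{-\beta\lambda N})$, under averaging conditions that hold for continuous stationary ergodic fields with integrable supremum. Under a further condition of order $a\in(0,1]$ on memory and tails, the almost sure decay rate is at least
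$$\alpha\lambda-C\lambda^{1+\kappa},\qquad \kappa=\frac{a}{m+a(m-1)}.$$
Bounded examples show that this exponent is sharp for every $a$ and $m$. In the setting of Gerencsér and Vágó, $1+\kappa=2m/(2m-1)$.

## 1 Introduction

Consider a random field $H(n,\theta,\omega)$, $n\ge1$, $\theta\in\mathbb R^p$, whose realizations have a common zero $\theta^*$. This zero is sought by the fixed gain recursion
$$\theta_{n+1}=\theta_n+\lambda H(n+1,\theta_n,\omega),\tag{1}$$
which is restarted from a point $\xi$ whenever it leaves a given compact set. We ask when it converges, and how much the noise can slow it down.

**Noise-free SPSA:** Spall's method [16] estimates the gradient of a cost $f$ by
$$\Delta\,\frac{f(\theta+c\Delta)-f(\theta-c\Delta)}{2c},$$
where $\Delta$ is a vector of random signs. For a quadratic cost, evaluated without error, this estimate vanishes at the minimizer for every $\Delta$. This is the motivating example of [6]. Non-quadratic costs are treated in Section 4.

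**A survey of previous results:** The main theorem of Gerencsér and Vágó [6, Theorem 2.1] states that $|\theta_N-\theta^*|\le C(\omega)\gamma^{\lambda N}$ for some $\gamma<1$ and small $\lambda$. The field is bounded, Lipschitz and $L$-mixing, and $C_0^3r/R<1$ is assumed. Here $r$ bounds $|\xi-\theta^*|$, the truncation domain contains the ball of radius $R$ about $\theta^*$, and $C_0\ge1$ bounds the derivative of the mean flow.

For linear recursions, almost sure exponential stability under ergodic inputs is a classical subject, see [15]. For nonlinear recursions with bounded ergodic noise, Liu and Krstic [11] prove averaging results on horizons that grow as $\lambda\to0$. Geometric convergence is proved by an ODE method for Markovian adaptive algorithms in [1], and for stochastic gradient descent with Markov sampling under interpolation in [3].

The closest general result known to us is that of Lauand, Kontoyiannis and Meyn [10, Theorem 2.1(iii)]. It needs neither resetting nor a vanishing field, and gives almost sure convergence to a stationary solution at rate $\varrho\lambda$ for some $\varrho>0$. It assumes a globally Lipschitz field and a Markov chain satisfying the exponential drift condition (DV3). A second order analysis in the gain, for Markov noise, is given in [8].

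Fractional powers in Lyapunov exponents are known for particular linear models. They occur for nilpotent Itô systems [13] and at band edges of random Jacobi matrices [14], and they have been observed for chains with Lévy-type disorder [18]. For $a=1$ our exponent reflects the scaling of [13, 14], whose rescaling of Jordan blocks we use.

The *new features* of this paper are the following.

- Convergence with resetting is proved without mixing, boundedness or Lipschitz assumptions, at every rate below that of the mean ODE (Theorem 2.1).
- The inequality $C_0^3r/R<1$ is replaced by a condition on the mean trajectory from $\xi$. Apart from a borderline case, this condition cannot be relaxed.
- The loss of rate is bounded for every nonlinear field in a class that allows non-stationarity, long memory and infinite variance (Theorem 2.2). The order of the bound is attained for every $a$ and $m$ (Theorem 2.3).

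## 2 The basic results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Constants $C$ are deterministic and independent of $\lambda$, and may change from line to line.

Take $\theta^*=0$, and let $D\subset\mathbb R^p$ be compact with $0\in\operatorname{int}D$. As in [6] the field is quasi-linear:
$$H(n,\theta,\omega)=A_n(\theta)\theta,\qquad\theta\in D,$$
where the matrix $A_n(\theta)$ is jointly measurable in $(\theta,\omega)$. Let $B$ be a continuous deterministic matrix function on $D$, and put $\overline A_n=A_n-B$ and $G(\theta)=B(\theta)\theta$. For a non-negative random sequence define the upper mean
$$\mathcal M(x_n)=\operatorname*{ess\,sup}_\omega\ \limsup_{N\to\infty}\frac1N\sum_{n=1}^Nx_n .$$
It is subadditive and invariant under shifts of the index.

**Condition 2.1** *There are finite random variables $K_n$ and $w_n(h)$, $h>0$, such that for $\theta,\theta'\in D$ with $|\theta-\theta'|\le h$*
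$$\|A_n(\theta)\|\le K_n,\qquad\|\overline A_n(\theta)\|\le K_n,\qquad\|\overline A_n(\theta)-\overline A_n(\theta')\|\le w_n(h).$$
*Moreover $\mathcal M(K_n1_{\{K_n>M\}})\to0$ as $M\to\infty$, and $\mathcal M(w_n(h))\to0$ as $h\to0$.*

**Condition 2.2** *For each $\theta\in D$,*
$$\lim_{T\to\infty}\mathcal M\Big(\Big\|\frac1T\sum_{i=0}^{T-1}\overline A_{n+i}(\theta)\Big\|\Big)=0 .$$

Both conditions hold, with $B=\mathrm EA_1$, if $(A_n)$ is a stationary ergodic sequence of continuous fields and $\mathrm E\sup_D\|A_1\|<\infty$. Indeed, by Birkhoff's theorem the upper means are expectations. These tend to zero by dominated convergence and the $L_1$ ergodic theorem.

We speak of the *$L$-mixing case* if $A_n(\theta)$ is bounded and Lipschitz in $\theta$, uniformly in $n$ and $\omega$, and $\overline A_n(\theta)$ is a zero-mean $L$-mixing field. Then Condition 2.1 holds with a constant $K_n$ and $w_n(h)=Ch$. Condition 2.2 is verified in the Appendix.

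**The mean ODE:** A *path* is a solution of $\dot y=G(y)$, defined on some $[0,t]$ or on $[0,\infty)$, with values in $D$. Uniqueness of solutions is not required.

**Condition 2.3** *All eigenvalues of $B(0)$ have negative real part, and every path defined on $[0,\infty)$ tends to $0$.*

Let $-\alpha$ be the largest real part of an eigenvalue of $B(0)$. Let $m$ be the largest size of a Jordan block whose eigenvalue has real part $-\alpha$.

**Resetting:** Fix $\xi\in D$. Starting from a deterministic $\theta_0\in D$, put
$$\theta_{n-}=\theta_{n-1}+\lambda A_n(\theta_{n-1})\theta_{n-1},\qquad
\theta_n=\begin{cases}\theta_{n-}&\text{if }\theta_{n-}\in D,\\ \xi&\text{otherwise.}\end{cases}\tag{2}$$

**Condition 2.4** *The point $\xi$ lies in $\operatorname{int}D$, and no path starting from $\xi$ meets $\partial D$.*

**Theorem 2.1** *Assume Conditions 2.1–2.4 and let $0<\beta<\alpha$. There are constants $\lambda_0,C>0$ and an almost surely finite random integer $\nu$ with the following properties. Almost surely, for all $0<\lambda\le\lambda_0$ and all $\theta_0\in D$,*
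$$|\theta_N|\le Ce^{-\beta\lambda N}\qquad\text{for all }N\ge\nu,\tag{3}$$
*and there are finitely many resets. If $\theta_0=\xi$ and $\lambda\nu\le1$, there is no reset at all.*

*In the $L$-mixing case $\nu$ has moments of all orders. Hence, for $\theta_0=\xi$, the probability that a reset ever occurs is $O(\lambda^q)$ for every $q$.*

**Remark:** This contains Theorem 2.1 of [6], with our $D$ equal to the domain $D_\theta$ there. Conditions 2.1–2.3 of [6] give the $L$-mixing case. (If $\mathrm EA_n$ depends on $n$, replace $A_n$ by $A_n-\mathrm EA_n+\mathrm EA_1$, which leaves $H$ unchanged.) Condition 2.6 of [6] gives our Condition 2.3. By inequality (12) of [6], the solution from $\xi$ satisfies $|y_t|\le C_0|\xi|<C_0r$. Thus $C_0r\le R$ already implies Condition 2.4.

**Remark:** Suppose that $B$ is Lipschitz in a neighbourhood of $D$ and that the solution from $\xi$ leaves $D$. Take $A_n=B$ and $\theta_0=\xi$. For small $\lambda$ the Euler scheme also leaves $D$, so $(\theta_n)$ is periodic and does not tend to $0$. Condition 2.4 can therefore be relaxed at most to trajectories that touch $\partial D$ without leaving $D$.

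**Memory and tails:** To quantify the gap between $\beta$ and $\alpha$ we need one more condition. It has a parameter $0<a\le1$.

**Condition 2.5** *The fields $A_n$ and the bounds $K_n$ are adapted to a filtration $(\mathcal F_n)$, and $\sup_n\mathrm E\|A_n(0)\|^q<\infty$ for some $q>1$. With $W_n^\tau=\|\mathrm E[\overline A_{n+\tau}(0)\mid\mathcal F_n]\|$, the function*
$$\Psi(\mu)=\inf_{J\ge1}\Big\{\sum_{\tau=0}^{J-1}\mathcal M\big((1\wedge\mu K_n)W_n^\tau\big)+\mathcal M(W_n^J)\Big\}$$
*satisfies $\Psi(\mu)=O(\mu^a)$ as $\mu\to0$.*

It holds in each of the following situations.

1. The fields are i.i.d. with mean $B$, and $\mathrm E\sup_D\|A_1\|^{1+a}<\infty$. Take $J=1$ and use $1\wedge x\le x^a$.
2. The fields are adapted, $K_n$ is constant, and $\sum_{\tau\le J}\mathcal M(W_n^\tau)=O(J^{1-a})$. Take the $J\le1/\mu$ that minimizes $\mathcal M(W_n^J)$.
3. The $L$-mixing case, with $a=1$. See the Appendix.

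Put
$$\kappa=\frac{a}{m+a(m-1)}.$$

**Theorem 2.2** *Assume Conditions 2.1–2.5. There are $\lambda_0,C>0$ such that, for each $0<\lambda\le\lambda_0$ and $\theta_0\in D$, almost surely*
$$\limsup_{N\to\infty}\frac1N\log|\theta_N|\le-\alpha\lambda+C\lambda^{1+\kappa}.\tag{4}$$
*In particular, under the hypotheses of [6, Theorem 2.1] the bound is $-\alpha\lambda+C\lambda^{2m/(2m-1)}$.*

**Theorem 2.3** *Let $0<a\le1$. Let $B$ be any constant stable matrix with $m\ge2$, or let $p=2$ and $B=-\alpha I$, so that $m=1$. There are a bounded stationary ergodic sequence of matrices $A_n$ with mean $B$, a proper subspace $\mathcal V'$ and a constant $c>0$ with the following properties.*

*The sequence satisfies Conditions 2.1, 2.2 and 2.5, and it is i.i.d. if $a=1$. If $\theta_0=\xi\notin\mathcal V'$ and Condition 2.4 holds, then for each sufficiently small $\lambda$, almost surely*
$$\liminf_{N\to\infty}\frac1N\log|\theta_N|\ge-\alpha\lambda+c\lambda^{1+\kappa}.\tag{5}$$

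So the exponent in (4) cannot be increased, and $\beta=\alpha$ cannot be allowed in (3).

## 3 Proof of the upper bounds

As in [6], we compare the process with the mean dynamics on blocks of length of order $1/\lambda$. We use only the frequency of the blocks on which the comparison fails, so the dependence between reset times and noise plays no role.

Put $\varepsilon=(\alpha-\beta)/4$. A linear change of coordinates preserves Conditions 2.1–2.4. We may therefore assume that $D$ lies in the unit ball and that $x^TB(0)x\le-(\alpha-\varepsilon/2)|x|^2$. Choose $r>0$ such that $D$ contains the ball $|\theta|\le2r$ and, for all small $\lambda$,
$$\|I+\lambda B(\theta)\|\le1-(\alpha-\varepsilon)\lambda\qquad\text{if }|\theta|\le2r.\tag{6}$$
Let $V(\theta)=|\theta|\wedge r$. At a reset $V(\theta_{n-})$ has its maximal value $r$. Hence at every step
$$V(\theta_n)\le V(\theta_{n-})\le e^{\lambda K_n}V(\theta_{n-1}).\tag{7}$$

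**A local approximation:** Let $S\ge1$, $0<\eta<1$, $\lambda\le1$ and $L=\lceil S/\lambda\rceil$, so that $S\le\lambda L\le2S$. The $k$-th *block* consists of the steps $(k-1)L<n\le kL$. Call it *regular* if
$$\Big|\theta_{t-}-\theta_s-\lambda\sum_{j=s}^{t-1}G(\theta_j)\Big|\le\eta\max_{s\le j<t}|\theta_j|\tag{8}$$
whenever $(k-1)L\le s<t\le kL$ and there is no reset strictly between $s$ and $t$.

**Lemma 3.1** *Given $S$ and $\eta$, there are $\lambda_1>0$ and an almost surely finite $\nu$ such that, for all $\lambda\le\lambda_1$, all $\theta_0$ and all $k$ with $kL\ge\nu$, at most $\eta k$ of the first $k$ blocks are irregular.*

*Proof.* Let $F$ be a finite $h$-net in $D$, and put
$$u_n=\sum_{\theta\in F}\Big\|\frac1T\sum_{i=0}^{T-1}\overline A_{n+i}(\theta)\Big\|+\frac1T\sum_{i=0}^{T-1}w_{n+i}(h),$$
$$d_n=u_n+w_n(h)+hK_n+h^{-1}K_n1_{\{K_n>M\}}.$$
Then $\|T^{-1}\sum_{i<T}\overline A_{n+i}(\theta)\|\le u_n$ for all $\theta\in D$. Condition 2.1 implies $\mathcal M(K_n)<\infty$. Choose first $h\le\eta/4$, and then $T$ and $M$, so that $\mathcal M(d_n)<\eta^2/(4S)$. Let $\nu$ be the least positive integer such that
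$$\frac1N\sum_{n\le N}d_n\le\frac{\eta^2}{4S}\qquad\text{for all }N\ge\nu.\tag{9}$$
If $kL\ge\nu$, then by (9) at most $\eta k$ of the first $k$ blocks have $\lambda\sum d_n>\eta/2$, the sum being over the block. We show that every other block is regular when $\lambda TM\le h/2$.

In such a block, any $T$ or fewer consecutive steps satisfy
$$\lambda\sum K_n\le\lambda TM+h\eta/2\le h.\tag{10}$$
Let $\sigma\le1$ be the maximum in (8), and let $\overline H_n(\theta)=\overline A_n(\theta)\theta$. The vector on the left of (8) is $\lambda\sum_{n=s+1}^t\overline H_n(\theta_{n-1})$. Compare it with the possibly empty sum
$$\lambda\sum_{n=s+1}^{t-T+1}\frac1T\sum_{i=0}^{T-1}\overline H_{n+i}(\theta_{n+i-1}).\tag{11}$$
Each original term occurs in (11) with a weight in $[0,1]$. The weight is $1$ except among the first $T$ and the last $T$ terms. By (10) the two sums differ by at most $2h\sigma$.

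Also by (10), $|\theta_{n+i-1}-\theta_{n-1}|\le h\sigma\le h$ in (11). Hence
$$|\overline H_{n+i}(\theta_{n+i-1})-\overline H_{n+i}(\theta_{n-1})|\le\sigma\big(w_{n+i}(h)+hK_{n+i}\big).$$
Finally, $|T^{-1}\sum_{i<T}\overline H_{n+i}(\theta_{n-1})|\le\sigma u_n$. The left side of (8) is thus at most $\sigma(2h+\lambda\sum d_n)\le\eta\sigma$. ∎

**Lemma 3.2** *There is $S\ge1$ such that, for all sufficiently small $\eta$ and $\lambda$, every regular block satisfies*
$$V(\theta_{kL})\le e^{-(\alpha-2\varepsilon)\lambda L}\,V(\theta_{(k-1)L}).\tag{12}$$
*If moreover $\theta_{(k-1)L}=\xi$ or $|\theta_{(k-1)L}|\le r$, the block contains no reset.*

*Proof.* There is $S_0>0$ such that every path on $[0,S_0]$ ends in the ball $|y|<r/2$. Indeed, by (6) no path can leave this ball. If $S_0$ did not exist, arbitrarily long paths would avoid the ball. The Arzelà–Ascoli theorem would then give a path on $[0,\infty)$ that avoids it, contrary to Condition 2.3.

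Let $L_0=\lceil S_0/\lambda\rceil$ and choose $S$ with
$$2e^{2\alpha(S_0+1)}\le e^{\varepsilon S}.\tag{13}$$
Then $2L_0\le L$. For small $\eta$ and $\lambda$ we claim the following, where all times lie in $[(k-1)L,kL]$.

(a) If there is no reset in $(s,s+L_0]$, then $|\theta_{s+L_0}|\le r$.

(b) If $\theta_s=\xi$, there is no reset in $(s,s+L_0]$.

(c) If $|\theta_s|\le r$, there is no reset in $(s,kL]$, and $|\theta_t|\le2e^{-(\alpha-\varepsilon)\lambda(t-s)}|\theta_s|$ for $t\ge s$.

Put $z_j=\theta_s+\lambda\sum_{i=s}^{j-1}G(\theta_i)$. Suppose that (a) or (b) fails along a sequence $\eta,\lambda\to0$. Consider the polygons through the points $z_j$ at times $\lambda(j-s)$, stopped at $j=s+L_0$ or at the first reset. They are uniformly Lipschitz, and $|z_j-\theta_{j-}|\le\eta$ for $j>s$ by (8). A subsequence therefore converges uniformly to a path.

In case (a) this path has duration $S_0$ and ends at a point with $|y|\ge r$, contrary to the choice of $S_0$. In case (b) it starts at $\xi$ and ends at a limit of points outside $D$, contrary to Condition 2.4.

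We prove (c) by induction on $t$. Suppose that $|\theta_{j-}|\le2|\theta_s|$ for $s<j<t$, so that there is no reset at these times. Let $e_s=0$ and $e_j=\theta_{j-}-z_j$ for $j>s$. By (8), $|e_j|\le2\eta|\theta_s|$ for $j\le t$. Moreover
$$z_{j+1}=(I+\lambda B(\theta_j))z_j+\lambda B(\theta_j)e_j,\qquad s\le j<t.$$
Hence (6) gives
$$|\theta_{t-}|\le\big(e^{-(\alpha-\varepsilon)\lambda(t-s)}+C\eta\big)|\theta_s|,\qquad C=2+\frac{2\max_D\|B\|}{\alpha-\varepsilon}.$$
Taking $C\eta\le e^{-2\alpha S}$ completes the induction.

If $|\theta_{(k-1)L}|\le r$, then (12) follows from (c) and (13). Otherwise $V(\theta_{(k-1)L})=r$. By (a) and (b) the process enters the ball $|\theta|\le r$ within $2L_0$ steps. Then (c) gives $|\theta_{kL}|\le2re^{-(\alpha-\varepsilon)\lambda(L-2L_0)}$, and (13) again yields (12). The last assertion follows directly from (a)–(c). ∎

**Proof of Theorem 2.1.** Take $S$ from Lemma 3.2. Choose $M_0$ with $\mathcal M(K_n1_{\{K_n>M_0\}})<\varepsilon$, and put
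$$c_1=4S(\alpha+M_0),\qquad k_1=\lceil c_1/\beta\rceil .$$
Take $\eta$ small enough for Lemma 3.2, with $\eta(\alpha+M_0)\le\varepsilon$ and $\eta k_1<1$. Take $\nu$ from Lemma 3.1, enlarged so that $\sum_{n\le N}K_n1_{\{K_n>M_0\}}\le\varepsilon N$ for $N\ge\nu$.

Let $N\ge\nu$ and $k=\lceil N/L\rceil$. Apply (12) to the regular blocks among the first $k-1$, and apply (7) to the remaining $N'$ steps up to $N$. By Lemma 3.1, $N'\le\eta kL+L\le\eta N+2L$. Therefore
$$\log\frac{V(\theta_{N-})}{r}\le-(\alpha-2\varepsilon)\lambda(N-N')+\lambda M_0N'+\varepsilon\lambda N\le c_1-\beta\lambda N.\tag{14}$$
Since $|\theta_N|\le V(\theta_N)/r$, this proves (3). It also excludes a reset at any $N\ge\nu$ with $\beta\lambda N>c_1$.

Now let $\theta_0=\xi$ and $\lambda\nu\le1$. Then $\nu\le L$, so the first $k_1$ blocks are all regular. By (12) each of them ends in the ball $|\theta|<r$, and by Lemma 3.2 none contains a reset. Later resets are excluded by (14). The statement on the moments of $\nu$ is proved in Lemma 6.1. ∎

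**The loss of rate:** We use Chow's strong law: the Cesàro means of martingale differences that are bounded in $L_q$, for some $q>1$, tend to zero almost surely [7, Theorem 2.18]. From now on put
$$\delta=\lambda^\kappa,\qquad\mu=\lambda\delta^{1-m},\qquad\text{so that}\qquad\lambda\delta=\mu^{1+a}=\lambda^{1+\kappa}.\tag{15}$$

**Proof of Theorem 2.2.** By Theorem 2.1, almost surely $\theta_n\to0$ and the resets stop. If some $\theta_n$ is zero, so are all later ones. We therefore estimate on the event that no $\theta_n$ is zero.

Bring $B(0)$ to complex Jordan form. Rescale the blocks with real part $-\alpha$ so that their superdiagonal entries equal $\delta$. Rescale each other block, independently of $\lambda$, so that its Hermitian part is at most $-\alpha I$. This gives a matrix $P$ with
$$\|P\|\,\|P^{-1}\|\le C\delta^{1-m},\qquad\operatorname{Re}\,x^*PB(0)P^{-1}x\le(-\alpha+\delta)|x|^2 .$$
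Let $x_n=P\theta_n/|P\theta_n|$, with $x_n=0$ if $\theta_n=0$. Define an $\mathcal F_n$-measurable linear functional on matrices by
$$\phi_n(X)=\lambda\operatorname{Re}\,x_n^*PXP^{-1}x_n .$$
Its norm is at most $C\mu$.

After the last reset,
$$y_n:=\frac{P\theta_n}{|P\theta_{n-1}|}=x_{n-1}+\lambda PA_n(\theta_{n-1})P^{-1}x_{n-1}.$$
As $x_n=y_n/|y_n|$, we have $|x_n-x_{n-1}|\le2|y_n-x_{n-1}|\le C\mu K_n$. Hence, for large $n$,
$$\|\phi_n-\phi_{n-1}\|\le C\mu(1\wedge\mu K_n).\tag{16}$$

Write $y_n=x_{n-1}+v_n+e_n$, where $v_n=\lambda PA_n(0)P^{-1}x_{n-1}$. For each $h>0$ and large $n$,
$$|e_n|\le C\mu\big(w_n(h)+\|B(\theta_{n-1})-B(0)\|\big).$$
So the Cesàro means of $|e_n|$ tend to zero. For a unit vector $x$ we have
$$|x+v|-1\le\operatorname{Re}x^*v+2(|v|\wedge|v|^2).$$
Also $|v_n|\le C\mu(1+W_n^0)$ and $W_n^0\le K_n$. Using $\log|y_n|\le|y_n|-1$, we get
$$\log|y_n|\le\lambda(\delta-\alpha)+\phi_{n-1}(\overline A_n(0))+C\mu^2+C\mu(1\wedge\mu K_n)W_n^0+|e_n|.\tag{17}$$

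To average the second term we move the direction back in time, in the spirit of the perturbed test function method [9]. For fixed $J\ge1$,
$$\phi_{n-1}=\phi_{n-J}+\sum_{\tau=1}^{J-1}(\phi_{n-\tau}-\phi_{n-\tau-1}).$$
The functional with lag $\tau$, $1\le\tau\le J$, is bounded and $\mathcal F_{n-\tau}$-measurable. Replace its argument $\overline A_n(0)$ by $\mathrm E[\overline A_n(0)\mid\mathcal F_{n-\tau}]$. Along each residue class modulo $\tau$, the resulting errors are martingale differences bounded in $L_q$. Their Cesàro means therefore vanish almost surely. By (16),
$$\limsup_N\frac1N\sum_{n\le N}\phi_{n-1}(\overline A_n(0))\le C\mu\Big\{\mathcal M(W_n^J)+\sum_{\tau=1}^{J-1}\mathcal M\big((1\wedge\mu K_n)W_n^\tau\big)\Big\},$$
with $C$ independent of $J$. Sum (17) over $n$ and take the infimum over $J$:
$$\limsup_N\frac1N\log|\theta_N|\le-\alpha\lambda+\lambda\delta+C\mu\big(\mu+\Psi(\mu)\big).$$
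Condition 2.5 and (15) give (4). ∎

## 4 Examples

**Noise with holding times:** Let $\ell=1$ if $a=1$. If $a<1$, let $\ell$ be integer-valued with $\mathrm P(\ell\ge j)=j^{-1-a}$, $j\ge1$. Put $\bar\ell=\mathrm E\ell$. Divide time into intervals whose lengths $\ell_j$ are independent copies of $\ell$. On each interval let $\zeta_n$ equal a mark, where the marks are i.i.d., bounded, centred and independent of the lengths. We take the stationary version, in which only the first interval has a different law.

Let $\rho_n$ count the steps left in the current interval, including step $n$. Then $(\zeta_n,\rho_n)$ is a stationary ergodic Markov chain, and $\mathrm P(\rho_n=j)=\mathrm P(\ell\ge j)/\bar\ell$. For its natural filtration,
$$\mathrm E[\zeta_{n+\tau}\mid\mathcal F_n]=\zeta_n1_{\{\rho_n>\tau\}}.$$
If $\overline A_n$ is a linear function of $\zeta_n$, then $\mathcal M(W_n^\tau)\le C\,\mathrm P(\rho_1>\tau)$. For $\tau\ge1$ this is $O(\tau^{-a})$ if $a<1$, and zero if $a=1$. So Conditions 2.1, 2.2 and 2.5 hold.

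**A perturbed Jordan block:** Let $m\ge2$ and let the marks be fair signs. Let $U$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. Let $Q=\mathbf e_m\mathbf e_1^T$, where the $\mathbf e_i$ are the coordinate vectors. Put $h=\lambda\delta=\mu^{1+a}$, and let $b=b(\lambda)\in\mathbb C$ tend to $1$ as $\lambda\to0$. Suppose that a new interval begins at time $1$, and put
$$n_j=\ell_1+\dots+\ell_j,\qquad\Phi_0=I,\qquad\Phi_n=\big(I+b(hU+\mu\zeta_nQ)\big)\Phi_{n-1}.$$

We need Furstenberg's theorem [4] in the following form [2, Part A, Chapter III]. Let $X^{(i)}$ be i.i.d. in $SL(m,\mathbb R)$ with $\mathrm E\log\|X^{(1)}\|<\infty$. Suppose that the closed group generated by their support is not compact and preserves no finite union of proper non-zero subspaces. Then $t^{-1}\mathrm E\log|X^{(t)}\cdots X^{(1)}v|$ tends to a positive constant, uniformly over real unit vectors $v$.

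**Lemma 4.1** *There is an integer $t\ge1$ such that, with $k=\lfloor t/(h\bar\ell)\rfloor$ and $\Phi=\Phi_{n_k}$, for all small $\lambda$*
$$\mathrm E\log|\Phi v|\ge1\qquad\text{for all unit vectors }v\in\mathbb C^m.$$

*Proof.* Since $Q^2=0$, the matrices $g(z)=I+zQ$ satisfy $g(z)g(z')=g(z+z')$. Put $Z_n=\mu\sum_{j\le n}\zeta_j$. The substitution $Y_n=g(-bZ_n)\Phi_n$, a discrete form of the Doss–Sussmann transformation, gives
$$Y_n=\big(I+bh\,g(-bZ_n)\,U\,g(bZ_{n-1})\big)Y_{n-1}.\tag{18}$$
In the first two steps $t$ is any fixed positive integer.

*Step 1: uniform integrability.* Let $1<q<1+a$, and put
$$\sigma=1+\max_{n\le n_k}|Z_n|,\qquad\sigma'=\mu|n_k-k\bar\ell|.$$
The maximum is attained at the end of an interval, so both quantities involve sums of $k$ independent centred terms. Split these terms according to whether $\mu\ell_j\le1$, and centre both parts. We have
$$k\mu^2\,\mathrm E[\ell^2;\mu\ell\le1]+k\mu^q\,\mathrm E[\ell^q;\mu\ell>1]=O(k\mu^{1+a})=O(1).$$
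By the inequalities of Doob and Burkholder, $\sigma$ and $\sigma'$ are bounded in $L_q$ as $\lambda\to0$. We claim that
$$\log\|\Phi\|,\ \log\|\Phi^{-1}\|\le C_t(\sigma+\sigma').\tag{19}$$

Suppose first that $hn_k>2t$. Then $n_k\le2(n_k-k\bar\ell)$. Each factor of $\Phi$ and its inverse have norm at most $e^{C\mu}$, so both logarithms are at most $2C\sigma'$.

Suppose next that $hn_k\le2t$. Conjugate (18) by $\operatorname{diag}(1,\sigma^{-1},\dots,\sigma^{1-m})$. This replaces $U$ by $\sigma U$ and $Q$ by $\sigma^{1-m}Q$, so the matrices $g(\pm bZ_n)$ become uniformly bounded. It follows that
$$\log\|\Phi\|\le C+(m-1)\log\sigma+C\sigma hn_k\le C_t\sigma .$$
Each factor of $\Phi$ has determinant $1\pm b^mh^{m-1}\mu$, so $|\det\Phi|\ge e^{-C_t}$. Now $\|\Phi^{-1}\|\le\|\Phi\|^{m-1}/|\det\Phi|$ completes the proof of (19).

Thus the variables $\log|\Phi v|$, $|v|=1$, are uniformly integrable for small $\lambda$.

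*Step 2: the limit.* Put $j=\lfloor s/(h\bar\ell)\rfloor$ for $0\le s\le t$. By the functional limit theorem for i.i.d. sums [17, Chapter 4] and the law of large numbers, the process $s\mapsto(Z_{n_j},hn_j)$ converges in law, in the Skorokhod $J_1$ topology, to $s\mapsto(Z(s),s)$. Here $Z$ is a non-degenerate symmetric stable Lévy process of index $1+a$, which is a Brownian motion if $a=1$.

Along any sequence $\lambda\to0$ we may realize this convergence almost surely. Each $Z_n$ lies between the values at the two ends of its interval. Hence the $Z_n$, $n\le n_k$, stay bounded, and $Z_n\to Z(s)$ whenever $hn$ tends to a continuity point $s<t$ of $Z$. Also $Z_{n_k}\to Z(t)$ and $hn_k\to t$. By (18), dominated convergence and Gronwall's lemma,
$$\Phi\to X_t:=g(Z(t))Y(t),\qquad\text{where}\quad\dot Y=g(-Z)\,U\,g(Z)\,Y,\quad Y(0)=I.\tag{20}$$

The coefficient in (20) has trace zero, so $X_t\in SL(m,\mathbb R)$. By the group property of $g$, the matrix $X_{i+1}X_i^{-1}$ is obtained from $Z(i+\cdot)-Z(i)$ in the same way as $X_1$ is obtained from $Z$. So $X_t$ is a product of $t$ independent copies of $X_1$. Step 1 and Fatou's lemma give $\mathrm E\log\|X_1\|<\infty$.

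*Step 3: positivity.* A symmetric stable process stays uniformly close on $[0,1]$, with positive probability, to any given continuous function vanishing at $0$. Take the function that is zero on $[0,1-\epsilon]$ and then moves linearly to $z$, and let $\epsilon\to0$. By (20), $g(z)e^U$ lies in the support of $X_1$. The generated group therefore contains $e^U$ and $g(1)=e^Q$, and is not compact.

Suppose that the group preserves a finite union of proper non-zero subspaces. It permutes the maximal ones, so one of them is invariant under $e^{iU}$ and $e^{iQ}$ for some integer $i\ge1$. Since $U$ and $Q$ are nilpotent, they are polynomials in these exponentials, and they also preserve the subspace. Applying $U$ repeatedly shows that it contains $\mathbf e_1$. It then contains $Q\mathbf e_1=\mathbf e_m$, and hence all the $U^j\mathbf e_m$. This is a contradiction.

Furstenberg's theorem therefore applies. The real or the imaginary part of a complex unit vector has norm at least $2^{-1/2}$. So we can fix $t$ with $\mathrm E\log|X_tv|\ge2$ for all unit $v\in\mathbb C^m$. If $\lambda\to0$ and unit vectors $v_\lambda$ tend to $v$, then Steps 1 and 2 give $\mathrm E\log|\Phi v_\lambda|\to\mathrm E\log|X_tv|$. Compactness of the sphere finishes the proof. ∎

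**Proof of Theorem 2.3.** By Theorem 2.1 there are finitely many resets. The process thus eventually agrees with a solution of the linear recursion without resetting, started from $\xi$ at some time $s\ge0$. There are countably many such times, so it suffices to prove (5) for this solution with $s$ fixed. For small $\lambda$ all factors are invertible, and we may discard the steps up to the first end of an interval after $s$.

*The case $m\ge2$.* Write $\mathbb R^p=\mathcal V\oplus\mathcal V'$, with both spaces invariant under $B$ and with $\mathcal V$ carrying a dominant Jordan block of size $m$. Identify $\mathcal V$ with $\mathbb R^m$ or $\mathbb C^m$ so that $B=\chi I+U$ there, where $\operatorname{Re}\chi=-\alpha$. Extend $Q$ by zero on $\mathcal V'$, and put $A_n=B+\zeta_nQ$.

The $\mathcal V$-component of $\xi$ is non-zero. After conjugation by $\operatorname{diag}(1,\delta^{-1},\dots,\delta^{1-m})$, this component evolves by the factors
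$$(1+\lambda\chi)\big(I+b(hU+\mu\zeta_nQ)\big),\qquad b=(1+\lambda\chi)^{-1}.$$
Set the scalar factor aside and group the intervals into batches of $k$. The batch products are independent copies of $\Phi$. By Lemma 4.1, the increment of the logarithm of the norm over a batch has conditional mean at least $1$.

The oscillation of this logarithm within a batch is at most a constant times the batch length. These lengths are i.i.d. and in $L_q$, with mean $k\bar\ell\le t/h$. Chow's law and the ordinary strong law give
$$\liminf_N\frac1N\log|\theta_N|\ge\log|1+\lambda\chi|+\frac ht=-\alpha\lambda+O(\lambda^2)+\frac{\lambda^{1+\kappa}}t .$$
Since $\kappa<1$, this proves (5).

*The case $m=1$, $a=1$.* Take $\mathcal V'=\{0\}$ and $A_n=-\alpha I+2\alpha\zeta_n\mathsf R$, where $\mathsf R$ is the rotation by $\pi/2$ and the $\zeta_n$ are fair signs. Each step changes $\log|\theta_n|$ by
$$\tfrac12\log(1-2\alpha\lambda+5\alpha^2\lambda^2)=-\alpha\lambda+\tfrac32\alpha^2\lambda^2+O(\lambda^3).$$

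*The case $m=1$, $a<1$.* Take $\mathcal V'=\{0\}$ and $A_n=-\alpha I+\zeta_n$, where the marks are reflections in uniformly distributed lines through the origin. Put $u=\lambda/(1-\alpha\lambda)$. The product over an interval of length $\ell$ is symmetric, with uniformly distributed axes and eigenvalues $s_\pm=(1-\alpha\lambda)^\ell(1\pm u)^\ell$. The increments of $\log|\theta_n|$ over successive intervals are therefore i.i.d. Given $\ell$, their mean is
$$\frac1{4\pi}\int_0^{2\pi}\log(s_+^2\cos^2\varphi+s_-^2\sin^2\varphi)\,d\varphi=\log\frac{s_++s_-}2 .$$
The quantity $\log\frac12\big((1+u)^\ell+(1-u)^\ell\big)$ is non-negative, and it is at least $\lambda\ell/4$ when $\lambda\ell\ge4$. By the strong law,
$$\liminf_N\frac1N\log|\theta_N|\ge\log(1-\alpha\lambda)+\frac{\lambda}{4\bar\ell}\,\mathrm E[\ell;\ \ell\ge4/\lambda].\tag{21}$$
The last term has order $\lambda^{1+a}$, and here $\kappa=a<1$. ∎

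**Remark:** Inequality (21) holds for any integrable $\ell$, and the expectation in it can tend to zero arbitrarily slowly. Boundedness and ergodicity alone therefore give no universal rate for the relative loss.

**Non-quadratic SPSA:** Linear convergence of random gradient-free methods, up to a smoothing error, is known for strongly convex costs [12]. Our theorems give an almost sure rate without convexity. Let the $\Delta_n$ be i.i.d. vectors of independent fair signs, and put
$$\theta_{n+1-}=\theta_n-\lambda\Delta_{n+1}\frac{f(\theta_n+c_n\Delta_{n+1})-f(\theta_n-c_n\Delta_{n+1})}{2c_n},\qquad c_{n+1}^2=(1-\alpha'\lambda)c_n^2 .$$
The pair starts from $(\xi,c_0)$ and is reset to this value whenever $\theta_{n+1-}\notin D$.

**Corollary 4.1** *Let $f\in C^3(\mathbb R^p)$ have $0$ as its only critical point in $D$, and let the smallest eigenvalue of $\nabla^2f(0)$ be $\alpha>0$. Assume that $f(\xi)<\min_{\partial D}f$, that $\alpha'>\alpha$, and that $c_0>0$ is sufficiently small. Then for each small $\lambda$, almost surely*
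$$\limsup_N\frac1N\log|\theta_N|\le-\alpha\lambda+C\lambda^2 .$$

*Proof.* By Taylor's formula the difference quotient equals $\Delta^T\Lambda(\theta)\theta+c^2\psi(\theta,c,\Delta)$, where $\Lambda(\theta)=\int_0^1\nabla^2f(t\theta)\,dt$ and $\psi$ is continuous. The state $(\theta,s)$, with $s=c^2$, therefore obeys (2) on $D\times[-1,1]$ with the field
$$A_n(\theta,s)=\begin{pmatrix}-\Delta_n\Delta_n^T\Lambda(\theta)&-\Delta_n\psi(\theta,\sqrt{|s|},\Delta_n)\\0&-\alpha'\end{pmatrix}.$$
This field is i.i.d., bounded and continuous, so $a=1$. The dominant eigenvalue $-\alpha$ of its mean at the origin is semisimple, so $m=1$.

Along any path, $s_t=s_0e^{-\alpha't}$ and
$$\frac{d}{dt}f(\theta_t)\le-|\nabla f(\theta_t)|^2+C|s_t|.$$
On an infinite path $|\nabla f(\theta_t)|^2$ is thus integrable. It is also uniformly continuous, so it tends to zero and $\theta_t\to0$. This gives Condition 2.3. A path from $(\xi,c_0^2)$ satisfies $f(\theta_t)\le f(\xi)+Cc_0^2/\alpha'$, which gives Condition 2.4 for small $c_0$. Now apply Theorem 2.2. ∎

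## 5 Conclusion

Under Conditions 2.1–2.4, fixed gain stochastic approximation with resetting converges almost surely at every rate below that of the mean ODE, once the gain is small enough. Under Condition 2.5 the worst-case loss of rate has exact order $\lambda^{1+\kappa}$. For bounded Lipschitz $L$-mixing fields this order is $\lambda^2$ when the dominant eigenvalues are semisimple, and $\lambda^{4/3}$ when $m=2$.

Two questions are left open. One is the best constant in (4) for a given field. The other is the behaviour of the process when the mean trajectory from the reset point touches $\partial D$ without leaving $D$.

## 6 Appendix

We recall the notion of $L$-mixing from [5]. Let $(\mathcal F_n)$ be an increasing and $(\mathcal F_n^+)$ a decreasing family of $\sigma$-algebras, with $\mathcal F_n$ independent of $\mathcal F_n^+$ for each $n\ge0$. A bounded adapted field $\overline A_n(\theta)$ is $L$-mixing if, for every $q\ge1$, the numbers
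$$\gamma_q(\tau)=\sup_{n\ge\tau,\ \theta}\mathrm E^{1/q}\big\|\overline A_n(\theta)-\mathrm E[\overline A_n(\theta)\mid\mathcal F_{n-\tau}^+]\big\|^q,\qquad\tau\ge1,$$
have a finite sum $\Gamma_q$.

**Lemma 6.1** *In the $L$-mixing case Condition 2.2 holds, and the variable $\nu$ of Theorem 2.1 has moments of all orders.*

*Proof.* Let $x_n$ be a fixed real Lipschitz function of finitely many of the matrices $\overline A_{n+i}(\theta)$, $0\le i<T$, and let $q\ge2$. Then $x_n$ is bounded and $\mathcal F_{n+T}$-measurable. In $L_q$ it lies within $C\sum_{i<T}\gamma_q(\tau+i)$ of an $\mathcal F_{n-\tau}^+$-measurable variable. Take $\mathcal F_j$ to be trivial for $j<0$. By independence,
$$\sum_{\tau\ge-T}\sup_n\big\|\mathrm E[x_n\mid\mathcal F_{n-\tau}]-\mathrm Ex_n\big\|_{L_q}<\infty .$$
Write $x_n-\mathrm Ex_n$ as the sum over $\tau\ge-T$ of $\mathrm E[x_n\mid\mathcal F_{n-\tau}]-\mathrm E[x_n\mid\mathcal F_{n-\tau-1}]$. Burkholder's inequality, applied for each $\tau$, gives the following form of the moment inequality of [5]:
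$$\Big\|\sum_{n=s+1}^{s+N}(x_n-\mathrm Ex_n)\Big\|_{L_q}\le C_q\sqrt N\qquad\text{for all }s\ge0.\tag{22}$$
By the Borel–Cantelli lemma, $\mathcal M(x_n)=\limsup_NN^{-1}\sum_{n\le N}\mathrm Ex_n$ when $x_n\ge0$.

Applied to the entries of $\overline A_n(\theta)$, (22) shows that the norm in Condition 2.2 has expectation $O(T^{-1/2})$, uniformly in $n$. This norm is itself a sequence of the type $x_n$, so Condition 2.2 follows.

With $K_n$ constant and $w_n(h)=Ch$, the sequence $d_n$ of Lemma 3.1 is also of this type, and $\nu$ is determined by (9) alone. Since $\mathcal M(d_n)<\eta^2/(4S)$, (22) shows that the inequality in (9) fails at a given $N$ with probability $O(N^{-q/2})$. Hence $\mathrm P(\nu>N)=O(N^{1-q/2})$ for every $q>2$. ∎

**Lemma 6.2** *In the $L$-mixing case $\mathcal M(W_n^\tau)\le\gamma_1(\tau)$ for $\tau\ge1$. Hence Condition 2.5 holds with $a=1$.*

*Proof.* Let $X=\overline A_{n+\tau}(0)$ and $X_j=\mathrm E[X\mid\mathcal F_j^+]$. Since $X_n$ is centred and independent of $\mathcal F_n$,
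$$W_n^\tau\le\mathrm E\big[\|X-X_n\|\mid\mathcal F_n\big].$$
For $1\le s\le n$, the variable $X_{n-s}-X_n=\mathrm E[X-X_n\mid\mathcal F_{n-s}^+]$ is independent of $\mathcal F_{n-s}$. Its expected norm is at most $\gamma_1(\tau)$. Thus
$$\mathrm E[W_n^\tau\mid\mathcal F_{n-s}]\le\gamma_1(\tau)+\mathrm E\big[\|X-X_{n-s}\|\mid\mathcal F_{n-s}\big],$$
and the last term has mean at most $\gamma_1(\tau+s)$.

The variables $W_n^\tau-\mathrm E[W_n^\tau\mid\mathcal F_{n-s}]$ are bounded, and are orthogonal when their indices differ by at least $s$. For $s\le N$ it follows that
$$\mathrm E\Big(\frac1N\sum_{n\le N}W_n^\tau-\gamma_1(\tau)\Big)^+\le C\sqrt{s/N}+\gamma_1(\tau+s).$$
Some $s\le\sqrt N$ has $\gamma_1(\tau+s)\le\Gamma_1/\lfloor\sqrt N\rfloor$, so the left side is $O(N^{-1/4})$. This is summable along $N=j^5$, which gives the almost sure bound along that subsequence. Since $W_n^\tau\ge0$ and $(j+1)^5/j^5\to1$, the bound holds along all $N$. Situation 2 after Condition 2.5 now applies with $a=1$. ∎
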